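\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\boxend}{\hfill\ensuremath{\Box}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assump}{Assumption}

\begin{document}

\title{A Short Proof of First-Order Tracking Bounds\\
for Streaming Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rostami, Moradian and Kia bounded the tracking error of two first-order
prediction-update algorithms for strongly convex costs that vary in time.
This paper derives both bounds from one chain of three inequalities. The
argument needs no estimate of the motion of the minimizer or of the optimal
value, and no second derivative involving time. It allows a stepsize range
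four times as wide and lowers the ultimate bound by a factor of at least four.
The original inequalities follow, with their original constants, at every
index $k\geq1$. An example shows that, as printed, they are false at $k=0$.
\end{abstract}

\section{Introduction}

In control, signal processing and learning from data streams, the cost often
changes before a solver has had time to minimize it~\cite{survey}. The solver
then takes a few inexpensive steps per sample, and its guarantee is a bound on
how far it lags behind the optimum. This paper concerns the proof of one such
guarantee.

Given a cost $f:\real^n\times\real_{\geq0}\to\real$, the task is to follow
\begin{align}\label{eq::opt}
\vect{x}^\star(t)=\arg\min_{\vect{x}\in\real^n}f(\vect{x},t)
\end{align}
with iterates $\vect{x}_k$ computed at the times $t_k=t_0+k\delta$, where
$\delta>0$. The tracking error is
\begin{align*}
e_k=f(\vect{x}_k,t_k)-f(\vect{x}^\star(t_k),t_k)\geq0.
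\end{align*}

Gradient descent for~\eqref{eq::opt} was studied in~\cite{popkov}.
Prediction-correction methods such as those of~\cite{simonetto} improve its
accuracy by using the Hessian. Rostami, Moradian and Kia~\cite{RMK} introduced
two Hessian-free predictions, one based on the time derivative of the cost and
one on a backward difference. Their main result, \cite[Theorem~IV.1]{RMK},
bounds the tracking error of the first, and \cite[Theorem~IV.2]{RMK} treats the
second. Both reappear with the same constants
in~\cite[Theorems~4.1 and~4.2]{RK}.

The proof in~\cite{RMK} bounds the motion of $\vect{x}^\star(t)$ by a theorem
on solution mappings from~\cite{DR}. A second-order expansion in
$(\vect{x},t)$ converts this into a bound on the motion of the optimal value.
Another such expansion controls the prediction. That calculation is repeated
for the second algorithm, with a further expansion for the error of the
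backward difference. These estimates are then combined with the contraction of
the optimality gap under a gradient step, which goes back to
Polyak~\cite{polyak}.

Shorter arguments are known for methods without these predictions. The closest
is that of Iwakiri, Kamijima, Ito and
Takeda~\cite[Lemma~3.1 and Theorem~3.3]{IKIT} for plain gradient descent. They
show that a cost that is Lipschitz in time has a Lipschitz optimal value, and
they alternate this estimate with Polyak's contraction. Comparison with a fixed
point is standard in online learning~\cite{zinkevich}. Kamijima, Marumo and
Takeda~\cite[Theorem~3.2]{KMT} use it to bound the tracking error of the
proximal gradient method, and choose the point to be a minimizer only at the
end. Hallak~\cite{hallak} also shifts the losses using a fixed anchor point.

In this paper, we borrow Polyak's contraction, the alternation of~\cite{IKIT},
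and the fixed comparison point as used in~\cite{KMT}. What we add is the
observation that the bounds of~\cite{RMK} do not depend on how well the
prediction anticipates the new cost. It is enough that the prediction is a
\emph{short gradient step on the old cost}. One descent inequality then covers
the prediction and the update of both algorithms. The theorem on solution
mappings, the lemma on the optimal value and all the expansions in time are no
longer needed, and the resulting bound is stronger.

\section{Preliminaries}\label{sec::prelim}
We first record two elementary inequalities and the hypotheses on the cost.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, and subscripts on $\nabla$
indicate partial derivatives. Let $h:\real^n\to\real$ be twice continuously
differentiable with $m\vect{I}\preceq\nabla^2h\preceq M\vect{I}$, where
$0<m\leq M$. By Taylor's theorem, for all $\vect{x},\vect{z}\in\real^n$,
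\begin{align}
\tfrac{m}{2}\|\vect{z}-\vect{x}\|^2
&\leq h(\vect{z})-h(\vect{x})-\nabla h(\vect{x})^\top(\vect{z}-\vect{x})
\nonumber\\
&\leq\tfrac{M}{2}\|\vect{z}-\vect{x}\|^2.\label{eq::quad}
\end{align}
This gives the standard inequalities
\begin{subequations}
\begin{align}
h(\vect{x}-s\nabla h(\vect{x}))
&\leq h(\vect{x})-\big(s-\tfrac{M}{2}s^2\big)\|\nabla h(\vect{x})\|^2,
\label{eq::descent}\\
h(\vect{x})-h(\vect{z})&\leq\tfrac{1}{2m}\|\nabla h(\vect{x})\|^2,
\label{eq::PL}
\end{align}
\end{subequations}
for every $s\in\real$. The first is the upper bound in~\eqref{eq::quad} at
$\vect{z}=\vect{x}-s\nabla h(\vect{x})$. The second follows from the lower
bound and $\|\nabla h(\vect{x})+m(\vect{z}-\vect{x})\|^2\geq0$.

\subsection{Assumptions on the streaming cost}

\begin{assump}[Curvature]\label{asm::curv}
For each $t\geq0$, $f(\cdot,t)$ is twice continuously differentiable and
$m\vect{I}\preceq\nabla_{\vect{xx}}f(\cdot,t)\preceq M\vect{I}$, where
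$0<m\leq M$.\boxend
\end{assump}

\begin{assump}[Variation in time]\label{asm::time}
For all $\vect{x}\in\real^n$ and $t,t'\geq0$, we have
$|f(\vect{x},t)-f(\vect{x},t')|\leq K_1|t-t'|$.\boxend
\end{assump}

Assumption~\ref{asm::curv} ensures that $\vect{x}^\star(t)$ exists and is
unique. The hypotheses of~\cite{RMK} include Assumption~\ref{asm::curv} and the
global bounds
\begin{align}\label{eq::K}
|\nabla_tf|\leq K_1,\quad\|\nabla_{\vect{x}t}f\|\leq K_2,\quad
|\nabla_{tt}f|\leq K_3.
\end{align}
The first of these alone implies Assumption~\ref{asm::time}, by the mean value
theorem.

\section{Objective statement}\label{sec::objective}

Fix $\vect{x}_0\in\real^n$, a threshold $\epsilon>0$ and a stepsize $\alpha>0$,
and let $\vect{g}_k=\nabla_{\vect{x}}f(\vect{x}_k,t_k)$. Algorithms~1 and~2
of~\cite{RMK} each make a prediction and then an update:
\begin{subequations}\label{eq::alg}
\begin{align}
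\vect{x}^-_{k+1}&=\vect{x}_k-s_k\vect{g}_k,\label{eq::predict}\\
\vect{x}_{k+1}&=\vect{x}^-_{k+1}
-\alpha\nabla_{\vect{x}}f(\vect{x}^-_{k+1},t_{k+1}).\label{eq::update}
\end{align}
\end{subequations}
Here $s_k=0$ if $\|\vect{g}_k\|<\epsilon$. Otherwise
$s_k=a_k/\|\vect{g}_k\|^2$, with
\begin{align*}
a_k=\begin{cases}
\delta\,|\nabla_tf(\vect{x}_k,t_k)|&\text{(Algorithm 1)},\\
|f(\vect{x}_k,t_k)-f(\vect{x}_k,t_{k-1})|&\text{(Algorithm 2)}.
\end{cases}
\end{align*}
Algorithm~1 presupposes that $\nabla_tf$ exists. Algorithm~2 may be started
either from a sample at $t_{-1}=t_0-\delta\geq0$ or with $a_0=0$.

Set
\begin{align*}
\kappa=1-\alpha M/2,\qquad\rho=1-2\kappa\alpha m.
\end{align*}
For $0<\alpha<2/M$ we have $\kappa>0$ and $0\leq\rho<1$, because
$1-\rho=\frac{m}{M}\,\alpha M(2-\alpha M)\in(0,1]$.

Our objective is the bound stated in~\cite{RMK} for $0<\alpha\leq\frac{1}{2M}$:
\begin{align}
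e_{k+1}\leq{}&\rho^ke_0+\frac{1-\rho^k}{4\kappa^2\alpha^2m}\,\psi\nonumber\\
&+\frac{1-\rho^k}{4\kappa^2\alpha^2m^2}\max(\Gamma\delta^2,\mu\delta).
\label{eq::target}
\end{align}
In this bound $\Gamma=\gamma$ for Algorithm~1, $\Gamma=\gamma'$ for
Algorithm~2, and
\begin{align*}
\mu&=K_1+\frac{\delta}{2}K_3,\qquad
\psi=\mu\delta+\frac{K_2^2\delta^2}{2m}\Big(\frac{M\delta}{m}+2\Big),\\
\gamma&=\frac{2K_1}{\delta}+\frac{MK_1^2}{2\epsilon^2}+\frac{K_3}{2}
+\frac{K_1K_2}{\epsilon},\\
\gamma'&=\frac{2K_1}{\delta}+\frac{MK_1^2}{\epsilon^2}+K_3
+\frac{\mu K_2}{\epsilon}+\frac{M\delta^2K_3^2}{4\epsilon^2}.
\end{align*}
The range of $k$ is not specified in~\cite{RMK}. At $k=0$,
\eqref{eq::target} reads $e_1\leq e_0$, which can fail
(Section~\ref{sec::example}). We prove it for every other $k$.

\section{First-order algorithms}\label{sec::main}

The following theorem treats the two algorithms together.

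\begin{thm}[Tracking bound for Algorithms 1 and 2]\label{thm::main}
Under Assumptions~\ref{asm::curv} and~\ref{asm::time}, and for $0<\alpha<2/M$,
both algorithms satisfy
\begin{align}\label{eq::main}
e_k\leq\rho^ke_0+\frac{\rho(1-\rho^k)}{1-\rho}\,D,\qquad k\geq0,
\end{align}
where $D=2K_1\delta+\frac{M}{2}(K_1\delta/\epsilon)^2$.
\end{thm}

\begin{proof}
Assumption~\ref{asm::time} gives $0\leq a_k\leq K_1\delta$ for both algorithms,
so
\begin{align}\label{eq::short}
s_k\geq0,\qquad s_k\|\vect{g}_k\|\leq K_1\delta/\epsilon.
\end{align}
Fix $\vect{y}\in\real^n$ and let
$h_k(\vect{x})=f(\vect{x},t_k)-f(\vect{y},t_k)$. This function has the same
gradient and Hessian as $f(\cdot,t_k)$, and it vanishes at $\vect{y}$. We claim
that
\begin{subequations}\label{eq::chain}
\begin{align}
h_{k+1}(\vect{x}_{k+1})
&\leq\rho\,h_{k+1}(\vect{x}^-_{k+1})\label{eq::c1}\\
&\leq\rho\,\big(h_k(\vect{x}^-_{k+1})+2K_1\delta\big)\label{eq::c2}\\
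&\leq\rho\,\big(h_k(\vect{x}_k)+D\big).\label{eq::c3}
\end{align}
\end{subequations}
By~\eqref{eq::descent}, the update lowers $h_{k+1}$ by at least
$\kappa\alpha\|\nabla h_{k+1}(\vect{x}^-_{k+1})\|^2$. By~\eqref{eq::PL} with
$\vect{z}=\vect{y}$, this is at least
$2\kappa\alpha m\,h_{k+1}(\vect{x}^-_{k+1})$, which gives~\eqref{eq::c1}.
Assumption~\ref{asm::time} at the two points $\vect{x}^-_{k+1}$ and $\vect{y}$
gives~\eqref{eq::c2}. By~\eqref{eq::descent} and~\eqref{eq::short}, the
prediction raises $h_k$ by at most
$\frac{M}{2}s_k^2\|\vect{g}_k\|^2\leq\frac{M}{2}(K_1\delta/\epsilon)^2$, which
gives~\eqref{eq::c3}.

Since $\rho\geq0$ and $h_0(\vect{x}_0)\leq e_0$, iterating~\eqref{eq::chain}
yields
\begin{align*}
f(\vect{x}_k,t_k)-f(\vect{y},t_k)\leq\rho^ke_0+(\rho+\dots+\rho^k)D.
\end{align*}
This holds for every $\vect{y}$, and $\vect{y}=\vect{x}^\star(t_k)$
gives~\eqref{eq::main}.
\end{proof}

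To recover the original statements, it remains only to compare constants.

\begin{cor}[The bounds of Rostami, Moradian and Kia]\label{cor::RMK}
Under Assumption~\ref{asm::curv} and~\eqref{eq::K}, and for $0<\alpha<2/M$,
both algorithms satisfy~\eqref{eq::target} for all $k\geq1$. With $e_k$ in
place of $e_{k+1}$, \eqref{eq::target} holds for all $k\geq0$.
\end{cor}

\begin{proof}
Let $k\geq1$, so that $1-\rho\leq1-\rho^k$. By~\eqref{eq::main}, both $e_k$ and
$e_{k+1}$ are at most
\begin{align*}
\rho^ke_0+\frac{D}{1-\rho}\leq\rho^ke_0+\frac{1-\rho^k}{(1-\rho)^2}\,D.
\end{align*}
Now $(1-\rho)^2=4\kappa^2\alpha^2m^2$ and $\psi\geq0$, and the first two terms
of $\gamma$ or $\gamma'$ show that $D\leq\Gamma\delta^2$. At $k=0$, the second
assertion is $e_0\leq e_0$.
\end{proof}

\begin{rem}[Ultimate tracking bound]
Theorem~\ref{thm::main} gives $\limsup_ke_k\leq\rho D/(1-\rho)$. The right side
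of~\eqref{eq::target} tends to a limit of at least $D/(1-\rho)^2$. The new
ultimate bound is therefore at most $\rho(1-\rho)\leq1/4$ times the old one. If
$\epsilon^2\geq MK_1\delta/2$, then $s_k\leq2/M$, and~\eqref{eq::descent} shows
that the prediction does not raise $h_k$ at all (a related condition appears
in~\cite[Lemma~4.1]{RK}). In that case $D$ may be replaced by $2K_1\delta$. The
proof gives this same constant for gradient descent, where $s_k=0$. Thus
neither~\eqref{eq::target} nor~\eqref{eq::main} establishes an advantage of
prediction over gradient descent.
\end{rem}

\begin{rem}[The coefficient of $\psi$]
The proof in~\cite{RMK} ends with the recursion
$e_{k+1}\leq\rho\,(e_k+\psi+\max(\Gamma\delta^2,\mu\delta))$. Iterating it
gives $\psi$ the limiting coefficient $\rho/(1-\rho)$. The limiting coefficient
in~\eqref{eq::target} is $m/(1-\rho)^2$, which is smaller when
$m<\rho(1-\rho)$. In that range, \eqref{eq::target} does not follow from the
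recursion term by term. Corollary~\ref{cor::RMK} covers every $m>0$, because
$\psi$ never enters~\eqref{eq::chain}.
\end{rem}

\section{Numerical Example}\label{sec::example}

One step, computed exactly, shows why $k=0$ must be excluded
from~\eqref{eq::target} and why $D$ depends on $\epsilon$. Take $n=1$ and
\begin{align*}
f(x,t)=\tfrac12x^2+K_1t,\qquad K_1>0.
\end{align*}
This cost meets all the hypotheses of~\cite{RMK}, with $m=M=1$ and
$K_2=K_3=0$. Let $\alpha=1/2$, so that $\rho=1/4$, and start from
$x_0=\epsilon$ at $t_0=\delta$. For Algorithm~2, use the sample at $t_{-1}=0$.
Both algorithms then have $a_0=K_1\delta$,
$x_1^-=\epsilon-K_1\delta/\epsilon$ and $x_1=x_1^-/2$. Hence
$e_0=\epsilon^2/2$ and
\begin{align*}
e_1=\tfrac18\big(\epsilon-K_1\delta/\epsilon\big)^2
=\rho\,(e_0+D-3K_1\delta).
\end{align*}
For $\epsilon=\delta=1$ and $K_1=4$ we get $e_1=9/8>1/2=e_0$,
so~\eqref{eq::target} is false at $k=0$. If instead $\epsilon\to0$ with
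$K_1\delta$ fixed, the ratio of $e_1$ to its bound $\rho(e_0+D)$
in~\eqref{eq::main} tends to one. Thus the factor $1/2$ in the second term of
$D$ cannot be lowered.

\section{Conclusion}

The tracking bounds of~\cite{RMK} rest on three facts. The prediction is a
short gradient step on the old cost, the cost changes by at most $K_1\delta$
between samples, and the update contracts the gap to any fixed point. Applying
these facts one at a time proves both bounds together, with smaller constants,
for every stepsize in $(0,2/M)$, and without bounds on
$\nabla_{\vect{x}t}f$ or $\nabla_{tt}f$. The choice of $s_k$ enters only
through~\eqref{eq::short}, so the same proof applies to any other rule that
satisfies this condition.

\end{document}
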